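\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Non-symmetric low-rank matrix estimation:\\ a short proof through R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Miolane's formula for the limiting free energy of a non-symmetric low-rank matrix observed in Gaussian noise. It covers every fixed rank and all non-degenerate priors with finite second moment. The free energy is a relative entropy, and we bound it from above by a R\'enyi divergence of order $r>1$. The second derivative of this divergence in the signal-to-noise ratios is a sum of three non-negative terms. This one identity supplies both the convexity and the decorrelation that the proof requires, so that no separate concentration argument is needed.
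\end{abstract}

\section{Introduction}

How much does a noisy copy of a large matrix of small rank reveal about that matrix? The standard model for this question, which underlies sparse PCA and the clustering of Gaussian mixtures, is the spiked Wishart model~\cite{johnstone}
\begin{equation}\label{eq:model}
Y=\sqrt{\frac{\lambda}{n}}\,UV\T+Z .
\end{equation}
The factors $U\in\R^{n\times k}$ and $V\in\R^{m\times k}$ are independent with i.i.d.\ rows, and $Z$ is standard Gaussian noise. The rank $k$ is fixed while $m/n\to\alpha>0$.

Spectral estimators undergo a phase transition in this model~\cite{bbp}, but they are in general not optimal. The optimal performance is encoded in the free energy, whose limit was predicted by Lesieur, Krzakala and Zdeborov\'a~\cite{lkz}. After the symmetric model had been solved in~\cite{bdmklz,lm}, Miolane~\cite{miolane} proved the prediction for~\eqref{eq:model}. He combined overlap concentration, cavity equations, Guerra's interpolation and the Aizenman--Sims--Starr scheme.

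Other proofs have appeared since. Some use adaptive interpolation~\cite{bm,bmm,reeves}. Others use Hamilton--Jacobi equations~\cite{mourrat,chen,cmx}; among these, Chen, Mourrat and Xia~\cite{cmx} brought out the role of the joint convexity of the free energy in all signal-to-noise ratios. For the symmetric rank-one model, El Alaoui and Krzakala~\cite{ek} gave a short proof through constrained free energies. It relies on the sign of an interpolation remainder, and this sign is lost in the non-symmetric case.

The simplest argument we know of, and the closest to this paper, is due to Camilli, Contucci and Mingione~\cite[Appendix~B]{ccm}. For multi-species models with scalar signals, they obtain the variational formula from two tangent inequalities. Their argument has two inputs: joint convexity, and the concentration of the overlap at one endpoint of the interpolation.

In this paper we keep the two tangents of~\cite{ccm} and obtain both inputs from a single computation. The device is to replace, in the upper bound, the logarithm of the partition function by a moment of order $r>1$. Such moments are familiar from the replica method and were studied rigorously for spin glasses by Talagrand~\cite{talagrand}. Their use as a substitute for the concentration step appears to be new. The resulting proof is the same for every rank, and it uses only Gaussian integration by parts and elementary analysis.

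\section{Main results}

\subsection{Rank-$k$ matrix estimation}

We write $x\cdot y$ for the entrywise scalar product of vectors or matrices, $\|x\|$ for the associated norm, and $\|X\|_2=(\E\|X\|^2)^{1/2}$. The cone of $k\times k$ positive semidefinite matrices is denoted by $S_k^+$.

Fix $k\ge1$ and $\lambda,\alpha>0$, and let $m=m(n)$ satisfy $m/n\to\alpha$. The priors $P_U$ and $P_V$ are probability measures on $\R^k$ with finite second moments and invertible covariance matrices. In~\eqref{eq:model}, the rows $U_i\sim P_U$, the rows $V_j\sim P_V$ and the entries $Z_{ij}\sim\mathcal N(0,1)$ are all independent.

\subsection{Connection with statistical physics}

By Bayes' rule, the law of $(U,V)$ given $Y$ is a Gibbs measure. Its Hamiltonian and free energy are
\[
H_n(u,v)=\sqrt{\frac\lambda n}\;Y\cdot uv\T-\frac{\lambda}{2n}\|uv\T\|^2,
\qquad
F_n=\frac1n\,\E\log\int e^{H_n(u,v)}\,dP_U^{\otimes n}(u)\,dP_V^{\otimes m}(v).
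\]

\subsection{Effective linear channel}

Let $P$ be a law on $\R^k$ with finite second moment and let $q\in S_k^+$. Observe $y=q^{1/2}\xi+z$, where $\xi\sim P$ and $z\sim\mathcal N(0,I_k)$ are independent, and set
\[
\psi_P(q)=\E\log\int e^{\,y\cdot q^{1/2}x-\frac12x\T qx}\,dP(x),
\qquad
F_P(q)=\E\big[\E[\xi|y]\,\E[\xi|y]\T\big]\in S_k^+ .
\]
The fixed points of state evolution form the set
\[
\Gamma=\big\{(q_u,q_v)\in(S_k^+)^2\ :\ q_u=F_{P_U}(\lambda\alpha q_v),\quad q_v=F_{P_V}(\lambda q_u)\big\}.
\]

\subsection{The Replica-Symmetric formula}

Define
\[
\cF(q_u,q_v)=\psi_{P_U}(\lambda\alpha q_v)+\alpha\,\psi_{P_V}(\lambda q_u)-\frac{\lambda\alpha}{2}\,q_u\cdot q_v,
\qquad
J(q_v)=\inf_{q_u\in S_k^+}\cF(q_u,q_v).
\]
The following statement comprises Theorems~1 and~2 of~\cite{miolane}.

\begin{theorem}[Replica-Symmetric formula]\label{th:rs}
We have
\[
\lim_{n\to\infty}F_n=\sup_{(q_u,q_v)\in\Gamma}\cF(q_u,q_v)=\sup_{q_v\in S_k^+}\,\inf_{q_u\in S_k^+}\cF(q_u,q_v).
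\]
Both extrema are attained, and by the same couples: $(q_u,q_v)$ is a maximizer of $\cF$ on $\Gamma$ if and only if $\cF(q_u,q_v)=J(q_v)=\max J$.
\end{theorem}

\begin{corollary}[Mutual information]
$\displaystyle \frac1n I\big((U,V);Y\big)\longrightarrow\frac{\lambda\alpha}{2}\,\E\big[(U_1\cdot V_1)^2\big]-\max J$.
\end{corollary}

\begin{proof}
Given $(U,V)$, the density of $Y$ with respect to the law of $Z$ is $e^{H_n(U,V)}$. The mutual information is therefore $\E H_n(U,V)-nF_n$, and $\E H_n(U,V)=\frac{\lambda m}{2}\E[(U_1\cdot V_1)^2]$.
\end{proof}

\section{Proof technique}

Interpolate between the model~\eqref{eq:model} and a linear model in which each row of $U$ and $V$ is observed separately. The free energy is convex along the way. As in~\cite{ccm}, each endpoint gives one bound.
\begin{itemize}
\item[--] The tangent at the linear model gives the lower bound. There $U$ and $V$ decouple exactly, so the slope is explicit.
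\item[--] The tangent at the matrix model gives the upper bound, provided that $U$ and $V$ decouple approximately after a small perturbation.
\end{itemize}
The difficulty lies in the second point, where two kinds of fluctuations must be controlled. The first is the posterior covariance. It appears in the second derivative of the free energy, so it is small for a typical perturbation. The second is the dependence on the data of the Gram matrices of the posterior means, which that second derivative does not see. The usual remedy has three steps: prove that the free energy concentrates, transfer this to the derivative of the Hamiltonian, and pass to the overlap through identities of Ghirlanda--Guerra type. The last step takes additional work when the overlap is a matrix~\cite{barbier,ci}.

We avoid all three steps. If $L$ is the likelihood ratio of the observations against pure noise, then $nF_n=\E[L\log L]\le\frac1{r-1}\log\E[L^r]$, with expectations taken under pure noise. The right-hand side is still convex and still additive over independent channels. Its second derivative contains the variance of the Gram matrices as an additional term, with a coefficient proportional to $r-1$. We therefore prove the upper bound at fixed $r>1$, and let $r\downarrow1$ in the resulting $k$-dimensional formula.

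\section{A convexity and decorrelation principle}\label{sec:principle}

Let $X$ be a square-integrable random vector, called the signal, and let $Z$ be an independent standard Gaussian vector of the same dimension. For an integrable random vector $T$ such that $(T,X)$ is independent of $Z$, define the following functions of $y$:
\[
L_X(y)=\E\,e^{\,y\cdot X-\frac12\|X\|^2},
\qquad
\br T=\frac{\E\big[T\,e^{\,y\cdot X-\frac12\|X\|^2}\big]}{L_X(y)}=\E[T\,|\,X+Z=y].
\]
Thus $L_X$ is the density of $X+Z$ with respect to the law of $Z$. For $r\ge1$ we set
\[
\E_r[g]=\frac{\E[L_X(Z)^r\,g(Z)]}{\E[L_X(Z)^r]},
\qquad
D_r(X)=\begin{cases}
\E[L_X(Z)\log L_X(Z)]&\text{if } r=1,\\[3pt]
\dfrac{1}{r(r-1)}\log\E[L_X(Z)^r]&\text{if } r>1,
\end{cases}
\]
and we write $\Var_r$ for the variance under $\E_r$. The case $r>1$ is used only for signals with finitely many values. Both $\br\cdot$ and $\E_r$ depend on the signal, which we specify each time.

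Since $\E_1[g]=\E\,g(X+Z)$, we have
\[
nF_n=D_1\big(\sqrt{\lambda/n}\,UV\T\big)
\qquad\text{and}\qquad
\psi_P=\psi_{P,1},\quad\text{where }\ \psi_{P,r}(q)=D_r(q^{1/2}\xi),\ \ \xi\sim P .
\]
Likelihood ratios of independent signals multiply, so for $a,b\in S_k^+$
\begin{equation}\label{eq:add}
D_r\big((Ua^{1/2},Vb^{1/2})\big)=n\,\psi_{P_U,r}(a)+m\,\psi_{P_V,r}(b).
\end{equation}
Jensen's inequality gives, for $r>1$,
\begin{equation}\label{eq:jensen}
D_1(X)=\E_1[\log L_X]\le\frac1{r-1}\log\E_1[L_X^{r-1}]=r\,D_r(X).
\end{equation}
Finally, $rD_r(X)$ is the average of $\E_\rho[\log L_X]=\frac{d}{d\rho}\log\E[L_X(Z)^\rho]$ over $\rho\in[1,r]$. When $P$ has finite support, dominated convergence then shows that $\psi_{P,r}(q)$ is continuous in $(r,q)\in[1,\infty)\times S_k^+$.

The proof of Theorem~\ref{th:rs} rests on the next identity. For $r=1$ it reduces to the I-MMSE relation~\cite{gsv} and the Hessian formula of Payar\'o and Palomar~\cite{pp}.

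\begin{theorem}\label{th:hessian}
Let $r\ge1$ and let $W$ be a random vector with finitely many values. Let $A$ and $B$ be diagonal matrices such that $A_t=A+tB$ has non-negative entries for $t\in[0,\tau]$. For the signal $A_t^{1/2}W$, put
\[
\varphi(t)=D_r(A_t^{1/2}W),\qquad M=\br W,\qquad \Sigma=\br{WW\T}-MM\T,\qquad \beta=M\T BM .
\]
Then $\varphi$ is $C^2$ on $[0,\tau]$, with $\varphi'(t)=\frac12\E_r[\beta]$ and
\begin{equation}\label{eq:hessian}
\varphi''(t)=\frac12\,\E_r\Tr\big[(B\Sigma)^2\big]+(r-1)\,\E_r\big[M\T B\Sigma BM\big]+\frac{r(r-1)}4\,\Var_r(\beta).
\end{equation}
Each of the three terms is non-negative.
\end{theorem}

\begin{proof}
Let $W$ take the values $w_i$ with probabilities $\pi_i>0$. Put $x_i=A_t^{1/2}w_i$ and $\ell_i=\pi_i\,e^{Z\cdot x_i-\|x_i\|^2/2}$. At $y=Z$ the likelihood ratio is $L=\sum_i\ell_i$. With $\bar w_i=w_i-M$, we also have
\begin{equation}\label{eq:sums}
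\sum_i\ell_iw_i=LM,\qquad\sum_i\ell_i\,w_i\bar w_i\T=L\Sigma .
\end{equation}
For $t\in(0,\tau)$ we have $\dot\ell_i=\ell_i\,\dot x_i\cdot(Z-x_i)$ and $\dot x_i\cdot x_j=\frac12w_i\T Bw_j$. One Gaussian integration by parts gives Kahane's interpolation formula~\cite{kahane}:
\begin{equation}\label{eq:kahane}
\frac{d}{dt}\,\E\,G(\ell)=\frac12\sum_{i,j}(w_i\T Bw_j)\,\E\big[\ell_i\ell_j\,\partial_{ij}G(\ell)\big].
\end{equation}
It holds for smooth $G$ which, together with its first two derivatives, grows at most polynomially in the $\ell_i^{\pm1}$. This is the case for each $G$ below.

Taking $G=L\log L$ and $G=L^r$ gives
\begin{equation}\label{eq:first}
\frac d{dt}\E[L\log L]=\frac12\,\E[L\beta],\qquad\frac d{dt}\E[L^r]=\frac{r(r-1)}2\,\E[L^r\beta].
\end{equation}
Hence $\varphi'=\frac12\E[L^r\beta]/\E[L^r]$ for every $r\ge1$. Next take $G=L^r\beta$. From $\partial_iL=1$ and $\partial_iM=\bar w_i/L$ we get
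\begin{align*}
\partial_iG&=L^{r-1}\big(r\beta+2M\T B\bar w_i\big),\\
\partial_{ij}G&=L^{r-2}\big(r(r-1)\beta+2(r-1)M\T B(\bar w_i+\bar w_j)+2\bar w_i\T B\bar w_j\big).
\end{align*}
By~\eqref{eq:sums} and~\eqref{eq:kahane},
\[
\frac d{dt}\E[L^r\beta]=\E\Big[L^r\Big(\frac{r(r-1)}2\beta^2+2(r-1)M\T B\Sigma BM+\Tr\big[(B\Sigma)^2\big]\Big)\Big].
\]
The quotient rule and~\eqref{eq:first} now yield~\eqref{eq:hessian}. All these expressions are continuous on $[0,\tau]$, so the formulas extend to the endpoints. The signs follow from $\Tr[(B\Sigma)^2]=\|\Sigma^{1/2}B\Sigma^{1/2}\|^2$ and $M\T B\Sigma BM=\|\Sigma^{1/2}BM\|^2$.
\end{proof}

\begin{corollary}[Tangent inequality]\label{cor:tangent}
Let $X$ and $X'$ be jointly distributed signals with finitely many values, possibly of different dimensions. For $r\ge1$, with $\br\cdot$ and $\E_r$ those of the signal $X$,
\begin{equation}\label{eq:tangent}
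D_r(X')\ \ge\ D_r(X)+\frac12\,\E_r\|\br{X'}\|^2-\frac12\,\E_r\|\br X\|^2 .
\end{equation}
For $r=1$, this holds for all square-integrable $X$ and $X'$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:hessian} with $W=(X,X')$ and $A_t^{1/2}W=(\sqrt{1-t}\,X,\sqrt t\,X')$. Then $\varphi$ is convex, and~\eqref{eq:tangent} reads $\varphi(1)\ge\varphi(0)+\varphi'(0)$. The last assertion follows by rounding, which is carried out in Appendix~\ref{app:rounding}.
\end{proof}

Suppose that $X$ and $X'$ have the same dimension. Since $\|x\|^2-\|x'\|^2\le2\|x\|\|x-x'\|$, and conditional expectation contracts $L^2$, inequality~\eqref{eq:tangent} implies
\begin{equation}\label{eq:lip}
D_1(X)-D_1(X')\le\|X\|_2\,\|X-X'\|_2 .
\end{equation}
In particular $D_1$ is continuous on $L^2$, and $\psi_P$ is continuous on $S_k^+$.

\section{Proof of Theorem~\ref{th:rs}}

Proposition~\ref{prop:minmax} in Appendix~\ref{app:minmax} shows that the two variational problems have the same value and the same solutions. It remains to prove that $\liminf F_n\ge\sup_\Gamma\cF$ and $\limsup F_n\le\max J$. We write $X_0=\sqrt{\lambda/n}\,UV\T$. For the signal under consideration, we put
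\[
G_U=\br U\T\br U,\qquad G_V=\br V\T\br V .
\]
For $a,b\in S_k^+$, these Gram matrices satisfy
\begin{equation}\label{eq:gram}
\|\br U\br V\T\|^2=G_U\cdot G_V,
\qquad
\big\|\br{(Ua^{1/2},Vb^{1/2})}\big\|^2=a\cdot G_U+b\cdot G_V .
\end{equation}

\subsection{Adding a small perturbation}

In this subsection the priors have finite support and $r>1$ is fixed. Constants $C$ may depend on $r$, $k$, $\lambda$, $\sup_n m/n$ and the priors, but not on $n$.

Let $T$ be the $(n+m)\times k$ matrix obtained by stacking $U$ on top of $V$. Let $\cE\subset\R^k$ consist of the standard basis vectors $e_i$ and the sums $e_i+e_j$ with $i<j$. For $s\in[0,n^{-1/2}]^{\cE}$, consider the signal
\[
X_s=\big(X_0,\ (\sqrt{s_e}\;Te)_{e\in\cE}\big).
\]

\begin{lemma}\label{lem:decor}
There is an $s$ such that $nF_n\le rD_r(X_s)$ and, for the signal $X_s$,
\[
\E_r\|\br{X_s}\|^2\le\frac\lambda n\,\E_r[G_U]\cdot\E_r[G_V]+Cn^{3/4}.
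\]
\end{lemma}

\begin{proof}
Let $f(s)=D_r(X_s)$. Apply Theorem~\ref{th:hessian} in the variable $s_e$, with $B$ the coordinate projection onto the block $Te$. Then $\beta=e\T(G_U+G_V)e$ and $\Tr[(B\Sigma)^2]=\|\Sigma_e\|^2$, where $\Sigma_e$ is the covariance matrix of $Te$ under $\br\cdot$.

In particular $0\le\partial_ef\le Cn$. By the first of these bounds and~\eqref{eq:jensen}, $nF_n\le rf(0)\le rf(s)$ for every $s$. Integrating $\partial_e^2f$ in $s_e$ shows that the average of $\sum_e\partial_e^2f$ over the cube is at most $Cn^{3/2}$. Choose $s$ at which this sum is at most its average. By~\eqref{eq:hessian},
\[
\E_r\|\Sigma_e\|^2+\Var_r\big(e\T(G_U+G_V)e\big)\le Cn^{3/2}\qquad\text{for all }e\in\cE .
\]

The matrix $\br{UV\T}-\br U\br V\T$ is the sum of the upper right $n\times m$ blocks of $\Sigma_{e_1},\dots,\Sigma_{e_k}$. Both $\br{UV\T}$ and $\br U\br V\T$ have norm at most $Cn$. Hence, by~\eqref{eq:gram},
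\[
\E_r\|\br{UV\T}\|^2\le\E_r[G_U\cdot G_V]+Cn^{7/4}.
\]
Each entry of a symmetric matrix $G$ is a fixed linear combination of the numbers $e\T Ge$, $e\in\cE$. Applying $x\cdot y\le\frac14\|x+y\|^2$ to the centered Gram matrices therefore gives
\[
\E_r[G_U\cdot G_V]-\E_r[G_U]\cdot\E_r[G_V]\le\frac14\,\E_r\big\|G_U+G_V-\E_r[G_U+G_V]\big\|^2\le Cn^{3/2}.
\]
To conclude, note that $\|\br{X_s}\|^2\le\frac\lambda n\|\br{UV\T}\|^2+Cn^{1/2}$.
\end{proof}

\subsection{The lower bound: tangent at the linear model}

Here the priors are general.

\begin{proposition}\label{prop:lower}
For every $n$ and every $(q_u,q_v)\in\Gamma$,
\[
F_n\ge\cF(q_u,q_v)+\Big(\frac mn-\alpha\Big)\psi_{P_V}(\lambda q_u).
\]
In particular $\liminf F_n\ge\sup_\Gamma\cF$.
\end{proposition}

\begin{proof}
Consider the signal $X=\big(U(\lambda\alpha q_v)^{1/2},V(\lambda q_u)^{1/2}\big)$. The rows of $U$ and $V$ pass through independent channels. Hence $\br{UV\T}=\br U\br V\T$, the matrices $G_U$ and $G_V$ are independent under $\E_1$, and
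\[
\E_1[G_U]=nF_{P_U}(\lambda\alpha q_v)=nq_u,\qquad\E_1[G_V]=mF_{P_V}(\lambda q_u)=mq_v .
\]
By~\eqref{eq:gram}, $\E_1\|\br{X_0}\|^2=\lambda m\,q_u\cdot q_v$ and $\E_1\|\br X\|^2=\lambda(\alpha n+m)\,q_u\cdot q_v$. Inequality~\eqref{eq:tangent} with $r=1$ and $X'=X_0$, together with~\eqref{eq:add}, gives
\[
nF_n\ge n\,\psi_{P_U}(\lambda\alpha q_v)+m\,\psi_{P_V}(\lambda q_u)-\frac{\lambda\alpha n}2\,q_u\cdot q_v .\qedhere
\]
\end{proof}

\subsection{The upper bound: tangent at the matrix model}

\begin{proposition}\label{prop:upper}
If $P_U$ and $P_V$ have finite support, then $\limsup F_n\le\max J$.
\end{proposition}

\begin{proof}
Fix $r>1$, take the signal $X_s$ of Lemma~\ref{lem:decor}, and put $q_{n,r}=\frac1m\E_r[G_V]\in S_k^+$. Since $P_V$ has bounded support, $q_{n,r}$ is bounded uniformly in $n$ and $r$. Given $q_u\in S_k^+$, apply~\eqref{eq:tangent} to $X=X_s$ and
\[
X'=(Ua^{1/2},Vb^{1/2}),\qquad a=\frac\lambda n\,\E_r[G_V],\qquad b=\lambda q_u .
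\]
The term $a\cdot\E_r[G_U]$ coming from~\eqref{eq:gram} cancels the main term in Lemma~\ref{lem:decor}. Using~\eqref{eq:add}, we are left with
\[
\frac{F_n}r\le\psi_{P_U,r}\Big(\frac{\lambda m}n\,q_{n,r}\Big)+\frac mn\,\psi_{P_V,r}(\lambda q_u)-\frac{\lambda m}{2n}\,q_u\cdot q_{n,r}+Cn^{-1/4}.
\]
Let $n\to\infty$ along a subsequence on which $F_n$ tends to its upper limit and $q_{n,r}$ tends to some $q_r$. Then let $r\downarrow1$ along a sequence on which $q_r$ tends to some $q_v$. These choices do not depend on $q_u$. By the continuity of $\psi_{P,r}(q)$ in $(r,q)$, we obtain $\limsup F_n\le\cF(q_u,q_v)$ for all $q_u\in S_k^+$. Thus $\limsup F_n\le J(q_v)$.
\end{proof}

\subsection{The final part}

We now extend Proposition~\ref{prop:upper} to general priors. For a vector $x$, let $x^{N}$ be obtained by rounding each coordinate towards zero onto the grid $\{j/N:\ j\in\mathbb Z,\ |j|\le N^2\}$. Then $\|x^N\|\le\|x\|$, and $x^N\to x$ as $N\to\infty$.

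The laws of $U_1^N$ and $V_1^N$ have finite support, and their covariances are invertible for large $N$. Denote the corresponding quantities by $F_n^N$, $\cF^N$ and $J^N$. By~\eqref{eq:lip},
\[
F_n\le F_n^N+\frac{\lambda m}n\,\eta_N,
\qquad
\eta_N=\|U_1\cdot V_1\|_2\;\|U_1\cdot V_1-U_1^N\cdot V_1^N\|_2 .
\]
The product $\|U_1\|\|V_1\|$ is square-integrable by independence, so $\eta_N\to0$ by dominated convergence. Let $q_N$ maximize $J^N$. Proposition~\ref{prop:upper} gives
\[
\limsup_{n\to\infty}F_n\le\cF^N(q_u,q_N)+\lambda\alpha\,\eta_N\qquad\text{for all }q_u\in S_k^+ .
\]
By Proposition~\ref{prop:minmax}, $\Tr q_N\le\E\|V_1^N\|^2\le\E\|V_1\|^2$, so $q_N$ tends to some $q_v$ along a subsequence. Since $D_1$ is continuous on $L^2$, we have $\cF^N(q_u,q_N)\to\cF(q_u,q_v)$ along this subsequence, for every $q_u$. Hence $\limsup F_n\le J(q_v)\le\max J$. Together with Propositions~\ref{prop:lower} and~\ref{prop:minmax}, this proves Theorem~\ref{th:rs}.\qed

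\appendix
\section{The linear Gaussian channel}

\subsection{Square-integrable signals}\label{app:rounding}

\begin{proof}[End of the proof of Corollary~\ref{cor:tangent}]
Let $W=(X,X')$ be square-integrable. Put $B=\mathrm{diag}(-I,I)$ and $Y_t=(\sqrt{1-t}\,X,\sqrt t\,X')+Z$. Let $M_t$ and $\Sigma_t$ be the conditional mean and covariance of $W$ given $Y_t$. We prove the stronger inequality
\begin{equation}\label{eq:taylor}
D_1(X')-D_1(X)-\frac12\,\E\big[M_0\T BM_0\big]\ \ge\ \frac12\int_0^1(1-t)\,\E\Tr\big[(B\Sigma_t)^2\big]\,dt .
\end{equation}
For the rounded vector $W^N$ it is an equality, by Theorem~\ref{th:hessian} and Taylor's formula. We mark the objects built from $W^N$ with a superscript $N$, and let $N\to\infty$ with the same noise $Z$.

We have $Y_t^N\to Y_t$, and the weights in Bayes' formula satisfy $e^{y\cdot x-\|x\|^2/2}\le e^{\|y\|^2/2}$. By dominated convergence, the likelihood ratio at $Y_t^N$, the mean $M_t^N$ and the covariance $\Sigma_t^N$ converge almost surely to their unrounded counterparts. It remains to take expectations.
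\begin{itemize}
\item[--] The bound on the weights and Jensen's inequality give $|\log L_{X^N}(y)|\le\frac12\|y\|^2+\E\|X\|^2$. Hence $D_1(X^N)=\E\log L_{X^N}(X^N+Z)\to D_1(X)$, and likewise for $X'$.
\item[--] The variables $\|M_0^N\|^2\le\E\big[\|W\|^2\,\big|\,Y_0^N\big]$ are uniformly integrable, so the third term on the left converges.
\item[--] The integrand on the right is non-negative, so Fatou's lemma applies.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:strict}
Let $P$ have finite second moment and invertible covariance. For $q\ne q'$ in $S_k^+$,
\[
\psi_P(q')>\psi_P(q)+\tfrac12\,(q'-q)\cdot F_P(q).
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:taylor} to $X=q^{1/2}\xi$ and $X'=(q')^{1/2}\xi$, with $\xi\sim P$. Then $\E[M_0\T BM_0]=(q'-q)\cdot F_P(q)$ and $\Tr[(B\Sigma_t)^2]=\|K_t^{1/2}(q'-q)K_t^{1/2}\|^2$, where $K_t$ is the conditional covariance of $\xi$ given $Y_t$. The posterior has a positive density with respect to $P$, so it is not carried by an affine hyperplane. Thus $K_t$ is invertible, and the right-hand side of~\eqref{eq:taylor} is positive.
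\end{proof}

\subsection{The min-max formula}\label{app:minmax}

The argument below is the standard one in the duality theory for differences of convex functions~\cite{toland}.

\begin{proposition}\label{prop:minmax}
The function $J$ attains its maximum, and every maximizer satisfies $\Tr q_v\le\E\|V_1\|^2$. The set $\Gamma$ is non-empty and $\max_\Gamma\cF=\max J$. The maximizers of $\cF$ on $\Gamma$ are exactly the couples in $(S_k^+)^2$ with $\cF(q_u,q_v)=J(q_v)=\max J$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:strict} with $q'=0$ gives $\psi_{P_V}(tI_k)\le\frac t2\Tr F_{P_V}(tI_k)\le\frac t2\E\|V_1\|^2$. Taking $q_u=tI_k$ and $t\to\infty$ shows that $J(q_v)=-\infty$ whenever $\Tr q_v>\E\|V_1\|^2$. Moreover $J(0)=0$, because $\psi_{P_V}$ is non-negative and $\cF(0,0)=0$. As an infimum of continuous functions, $J$ is upper semicontinuous. This proves the first assertion.

Lemma~\ref{lem:strict} also has the following two consequences.
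\begin{itemize}
\item[(a)] If $q_v=F_{P_V}(\lambda q_u)$, then $q_u$ is the unique minimizer of $\cF(\cdot,q_v)$.
\item[(b)] If $q_u=F_{P_U}(\lambda\alpha q_v)$, then $q_v$ is the unique minimizer of $\cF(q_u,\cdot)$.
\end{itemize}
By~(a), every $(q_u,q_v)\in\Gamma$ satisfies $\cF(q_u,q_v)=J(q_v)\le\max J$.

Conversely, let $q_v$ be any maximizer of $J$. Put $q_u=F_{P_U}(\lambda\alpha q_v)$ and $q_v'=F_{P_V}(\lambda q_u)$. By~(a) and~(b),
\[
J(q_v')=\cF(q_u,q_v')\ge\cF(q_u,q_v)\ge J(q_v)\ge J(q_v').
\]
Equality holds throughout, so $q_v'=q_v$ by the uniqueness in~(b). Thus $(q_u,q_v)\in\Gamma$ and $\cF(q_u,q_v)=\max J$. By the uniqueness in~(a), no other $q_u$ attains the infimum $J(q_v)$. The remaining assertions follow.
\end{proof}

\end{document}
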